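# Identifiable Causal Effects Can Be Intractable in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a causal effect that is identifiable in a linear structural equation model can also be computed efficiently. We show that it cannot in general, even when the graph is given and known to be identifiable. First, we construct graphs of in-degree two and bounded treewidth in which every coefficient is a rational function of the covariances, but every such function for one coefficient has exponential degree. Unless integer factoring is easy, none of these functions has a polynomial-size arithmetic circuit, so no polynomial-time algorithm that returns estimands is complete. Next, we give an instrumental variable model with random parameters in which polynomially many samples determine the effect. Under the learning with errors assumption, no polynomial-time estimator recovers it. Finally, we show that deciding rational identifiability is at least as hard as graph isomorphism, and lies in coAM under the generalized Riemann hypothesis.

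## 1 Introduction

Linear structural equation models are a standard tool for causal analysis in econometrics, epidemiology and machine learning. When a regressor is endogenous, least squares is biased, and one must ask whether the causal coefficient can be recovered from the observed covariances by other means. The classical answer is an instrumental variable (IV), which expresses the coefficient as a ratio of two covariances. A formula of this kind is called an *estimand*, and evaluating it at the sample covariance gives an estimator.

Much work has extended instruments to larger classes of graphs. Examples include instrumental sets (Brito and Pearl, 2002), the half-trek criterion (Foygel et al., 2012), determinantal instruments (Weihs et al., 2018) and auxiliary cutsets (Kumor et al., 2020). These methods return short estimands, but they miss some identifiable effects. Gröbner bases find an estimand whenever one exists (García-Puente et al., 2010), but their running time bound is doubly exponential. In nonparametric models, a single algorithm is both complete and efficient (Shpitser and Pearl, 2006). The existence of such an algorithm for linear models is a long-standing open problem; see Drton (2018), Kumor et al. (2020) and Dörfler et al. (2024).

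This problem is usually treated as one of searching the graph for the right pattern. That view presumes that an identifiable effect becomes easy to compute once the graph is understood. We examine this presumption:

> *If the graph is known and the effect is identifiable, must there be a short estimand, or any efficient estimator?*

We answer both parts negatively under standard cryptographic assumptions. Our contributions are as follows.

- We give rationally identifiable graphs on $5n$ nodes in which every estimand for one effect has degree at least $2^{n-1}$. This bound is unconditional. If factoring is hard, every estimand also has superpolynomial circuit size. The graphs have in-degree two, whereas in-degree one is known to be tractable.
- We prove a gap between statistical and computational estimation in IV regression with auxiliary outcomes. The gap holds for parameters drawn independently and uniformly from a box, and against all polynomial-time estimators.
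- We show that deciding whether an effect is rationally identifiable is at least as hard as graph isomorphism. Under the generalized Riemann hypothesis (GRH), we also place this problem in coAM.

### 1.1 Related works

**Complexity of Identification.** The closest work is that of Dörfler et al. (2024). They decide generic identifiability in polynomial space. They also prove that it is $\forall\mathbb R$-hard to decide whether one given covariance matrix has a unique explanation. That matrix is chosen adversarially, so their result gives no lower bound on estimands, which only need to be valid generically, or on estimation at random parameters. Gupta and Bläser (2024) solve identification in randomized polynomial time for tree-shaped models, where each node has at most one parent. Hollering et al. (2026) develop faster symbolic methods for general graphs. Kumor et al. (2019) prove NP-hardness of searching for particular kinds of instrumental sets, and Sankararaman et al. (2019) study numerical conditioning.

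**Techniques.** We recover a squared loading from three covariances, as is classical in factor analysis (Anderson and Rubin, 1956). Saxe (1979) used unknown signs to encode the partition problem in distance geometry. The link between circuits with many roots and factoring is due to Lipton (1994), and the $\tau$-conjecture is due to Shub and Smale (1995). Our estimation bound adapts the lossy-matrix argument for learning with errors (Goldwasser et al., 2010; Micciancio and Peikert, 2013). Bruna et al. (2021) derived other statistical lower bounds from lattice problems. Our coAM bound follows the random specialization method of Koiran (1997).

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The matrix $M/H$ is the Schur complement of the block $M_{HH}$ in $M$. The norm $\|\cdot\|$ is the spectral norm, and $I(\cdot\,;\cdot)$ is mutual information in bits.

## 2 Structural Equations and Rational Identification

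A mixed graph has directed edges $u\to v$, which we require to form an acyclic graph, and bidirected edges $u\leftrightarrow v$. It specifies the model $X=\Lambda^\top X+\varepsilon$ with $\operatorname{Cov}(\varepsilon)=\Omega\succ0$. Here $\lambda_{uv}=0$ unless $u\to v$, and $\omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. Let $\theta$ collect the free entries of $\Lambda$ and $\Omega$. The observed covariance is

$$
\Sigma(\theta)=(\sigma_{uv})=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}. \tag{1}
$$

Its entries are integer polynomials in $\theta$, so it is also defined for complex $\theta$.

**Definition 2.1 (Rational identifiability and estimands).** An edge coefficient $\lambda_e$ is *rationally identifiable* if there are integer polynomials $P,Q$ such that

$$
P(\Sigma(\theta))\equiv\lambda_e\,Q(\Sigma(\theta))\quad\text{and}\quad Q(\Sigma(\theta))\not\equiv0. \tag{2}
$$

An *estimand* for $\lambda_e$ is a circuit with inputs $1$ and $\sigma_{uv}$ and binary gates $+,-,\times,\div$. When evaluated at $\Sigma(\theta)$ in the field $\mathbb Q(\theta)$, it must output $\lambda_e$ without dividing by zero. Its *size* is its number of gates.

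Circuits may reuse intermediate results, and a rational constant with $b$ bits costs $O(b)$ gates. We now introduce two families of graphs. We write $u\Rightarrow v$ when both $u\to v$ and $u\leftrightarrow v$ are present.

**Definition 2.2 (The graphs $G_{n,m}$ and $C_n$).** Both graphs contain regressors $x_i$ and auxiliary outcomes $a_i,b_i$ for $i\in[n]$.

i. The graph $G_{n,m}$ also has an outcome $y$ and instruments $w_1,\dots,w_m$, where $m\ge1$. Its edges are
$$x_i\Rightarrow y,\,a_i,\,b_i,\qquad w_j\leftrightarrow x_i,\,a_i,\,b_i\qquad(i\in[n],\ j\in[m]).$$

ii. The graph $C_n$ also has nodes $y_1,\dots,y_{n+1}$ and $z_1,\dots,z_{n-1}$. Its edges are
$$x_i\Rightarrow y_i,\,a_i,\,b_i,\qquad y_{i+1}\leftrightarrow x_i,\,a_i,\,b_i\qquad(i\in[n]),$$
$$z_i\Rightarrow y_{i+1},\qquad z_i\leftrightarrow y_i,\,y_{i+2}\qquad(i\in[n-1]).$$

We write $\beta_i$ for the coefficient of $x_i\to y$ in $G_{n,m}$, and of $x_i\to y_i$ in $C_n$.

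The graph $G_{n,m}$ describes an IV regression with $n$ endogenous regressors and $m$ instruments. The graph $C_n$ is a sparse version of $G_{n,1}$. Each of its $5n$ nodes has at most two parents and seven neighbors. Its treewidth is bounded because the indices of adjacent nodes differ by at most two.

**Theorem 2.1 (One instrument suffices).** *Every edge coefficient of $G_{n,m}$ and of $C_n$ is rationally identifiable.*

**Remark 2.1.** In $G_{n,m}$, the least squares slope of $y$ on $x_i$ is $\beta_i+t_i$, where $t_i$ is the confounding bias. The auxiliary outcomes reveal $t_i^2$ but not the sign of $t_i$. Instrument $w_j$ reveals $\sum_i\sigma_{x_iw_j}t_i$. If $m\ge n$, these linear equations generically determine the biases, and two-stage least squares applies. If $m=1$, the single equation still selects one of the $2^n$ sign patterns, but finding that pattern is a subset-sum problem. The proof is in Appendix A.1.

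Our conditional bounds use the following assumptions.

**Assumption 1 (Factoring).** Let $p,p'$ be independent uniformly random primes below $2^k$. No polynomial-size family of Boolean circuits finds a nontrivial factor of $pp'$ with probability at least $1/4$ for infinitely many $k$.

**Assumption 2 (Learning with errors).** Let $m$ and the prime $q\ge\ell$ be polynomially bounded functions of $\ell$. Draw $B\in\mathbb Z_q^{m\times\ell}$ and $v\in\mathbb Z_q^\ell$ uniformly. Let $e\in\mathbb Z^m$ have independent $\mathcal N(0,\ell)$ entries rounded to integers. Every polynomial-size circuit family distinguishes $(B,\,Bv+e\bmod q)$ from uniform with advantage $\ell^{-\omega(1)}$.

The reduction of Regev (2009) bases learning with errors (LWE) on the worst-case quantum hardness of approximating lattice problems within polynomial factors.

## 3 Identifiable Effects Can Be Intractable

### 3.1 Estimands Can Be Exponentially Large

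One part of our first result uses the $\tau$-conjecture of Shub and Smale (1995). It asserts that a nonzero univariate polynomial computed from $1$ and its variable by $L$ gates $+,-,\times$ has at most $(1+L)^{O(1)}$ integer roots.

**Theorem 3.1 (Lower bounds for estimands).** *The following hold for $\beta_1$ in $G_{n,1}$ and in $C_n$.*

i. *Every pair $P,Q$ satisfying (2) has $\max\{\deg P,\deg Q\}\ge2^{n-1}$. Every estimand whose circuit is a tree has at least $2^{n-1}$ leaves.*

ii. *Under Assumption 1, the smallest estimand has size $n^{\omega(1)}$.*

iii. *Under the $\tau$-conjecture, the smallest estimand has size $2^{\Omega(n)}$.*

The proof, in Appendix B.1, turns any estimand into a nonzero polynomial that has a circuit of comparable size and vanishes at $2^{n-1}$ signed sums. Since a polynomial-time algorithm can only write a polynomial-size circuit, we obtain the following.

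**Corollary 3.1 (No complete and efficient identification algorithm).** *Under Assumption 1, no deterministic or randomized polynomial-time algorithm returns an estimand for every rationally identifiable effect. This remains true for graphs of in-degree two, bounded degree and bounded treewidth in which all coefficients are promised to be rationally identifiable.*

The obstacle is the size of the answer, so more search time does not remove it. For example, a criterion that obtains its estimands by solving polynomially many linear systems of polynomial size yields small circuits through Gaussian elimination. Under Assumption 1, every such criterion is incomplete.

### 3.2 A Statistical–Computational Gap

An estimator need not evaluate an estimand. It could instead maximize a likelihood or solve a convex relaxation. We therefore consider arbitrary algorithms that receive samples.

For $G_{n,m}$ with $m\le n$, let $\Pi$ be the distribution under which all free parameters are independent and

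$$
\lambda_{uv}\sim\mathrm{Unif}[-1,1],\qquad \omega_{vv}\sim\mathrm{Unif}[1,2],\qquad \omega_{uv}\sim\mathrm{Unif}[-\rho,\rho]\ \ (u\leftrightarrow v),\qquad \rho=\frac1{10n}.
$$

This choice of $\rho$ makes $\Omega$ diagonally dominant. An estimator receives the graph and independent samples from $\mathcal N(0,\Sigma(\theta))$, rounded to polynomially many bits. We say that it *succeeds* if $|\hat\beta-\beta_1|\le n^{-2}$. Probabilities are taken over $\theta\sim\Pi$, the samples and the estimator's randomness.

**Theorem 3.2 (Estimation is hard on average).** *Fix $c\in(0,1/16)$ and let $m=\lfloor cn/\log n\rfloor$.*

i. *There is an estimator that uses $n^{O(1/c)}$ samples and succeeds with probability $1-o(1)$.*

ii. *Under Assumption 2, every polynomial-time estimator succeeds with probability at most $\frac12+2\sqrt c$ for all large $n$.*

**Remark 3.1.** The bias of least squares is typically of order $1/n$ under $\Pi$, so success means removing most of that bias. Guessing the sign of $t_1$ succeeds with probability $\frac12-o(1)$. For small $c$, part (ii) says that efficient estimators do little better than this guess. It allows every polynomial sample size, including sizes much larger than the one in part (i).

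The proof is in Appendix B.2. It hides an LWE matrix in the low-order digits of the covariances between instruments and regressors. An efficient algorithm cannot detect this change, yet afterwards the samples carry little information about the signs of the biases.

### 3.3 Deciding Rational Identifiability

So far the graph was known to be identifiable. We now consider the decision problem, whose input is a mixed graph together with one directed edge.

**Theorem 3.3 (Complexity of the decision problem).**

i. *Graph non-isomorphism reduces to rational identifiability by a polynomial-time many-one reduction.*

ii. *Under GRH, rational identifiability is in* coAM.

In the reduction, the covariance determines a set of candidate instruments only up to an automorphism of the input graph. Exactly one candidate is valid, and the effect is identifiable if and only if no automorphism moves it. A complete criterion that can be checked in polynomial time would therefore put graph isomorphism in P. By part (ii) and Boppana et al. (1987), under GRH the problem is not NP-hard unless the polynomial hierarchy collapses. The proof is in Appendix B.3.

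## 4 Conclusion

Under standard assumptions, identifiability in a linear model guarantees neither a short estimand nor an efficient estimator. The first failure occurs at in-degree two, and the second occurs at random parameters. Two questions remain open. Theorem 3.3 does not determine the exact complexity of the decision problem, and in particular does not exclude coNP-hardness. Theorem 3.2 uses order $n/\log n$ instruments and a sample bound of large polynomial degree, and we do not know whether the gap persists with a small linear number of instruments.

## A Proofs For Section 2

### A.1 Proof of Theorem 2.1

We need a standard criterion for rational identifiability and a normal form for our two families.

**Lemma A.1 (Fiber criterion).** The coefficient $\lambda_e$ is rationally identifiable if and only if there is a nonempty Zariski open set $U$ of complex parameters such that $\theta,\theta'\in U$ and $\Sigma(\theta)=\Sigma(\theta')$ imply $\lambda_e=\lambda_e'$. In that case, $U$ can be chosen so that the implication holds for $\theta\in U$ and arbitrary $\theta'$.

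*Proof.* Given (2), take $U=\{\theta:Q(\Sigma(\theta))\ne0\}$.

Conversely, let $\mathcal Y$ and $\mathcal Z$ be the closures of the images of the maps $\Sigma$ and $(\Sigma,\lambda_e)$. Both are irreducible. The image of $U$ is constructible and dense in $\mathcal Z$, so it contains a dense open subset. The dominant projection $\mathcal Z\to\mathcal Y$ is injective on that subset. In characteristic zero, such a map is birational (Harris, 1992, Proposition 7.16). This gives (2) with complex coefficients.

Write $(P,Q)=\sum_kc_k(P_k,Q_k)$, where the $c_k$ are linearly independent over $\mathbb Q$ and $P_k,Q_k$ are integer polynomials. Each pair satisfies the identity in (2), and $Q_k\circ\Sigma\not\equiv0$ for some $k$. ∎

In both families, call the nodes $x_i,z_i$ *sources* and all other nodes *sinks*. Sources are mutually uncorrelated, and all directed edges lead from sources to sinks. For a source $x$ and sinks $o,o'$, put

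$$
d_x=\omega_{xx},\qquad t_{xo}=\frac{\omega_{xo}}{d_x},\qquad r_{xo}=\lambda_{xo}+t_{xo},\qquad h_{oo'}=\sum_xd_x\,t_{xo}t_{xo'}.
$$

Expanding (1) gives

$$
\sigma_{xx}=d_x,\qquad \sigma_{xo}=d_xr_{xo},\qquad \sigma_{oo'}=\sum_xd_x\,r_{xo}r_{xo'}+\omega_{oo'}-h_{oo'}. \tag{3}
$$

Note that $t_{xo}=r_{xo}$ unless $x\to o$. Let $(t_i,t_i',t_i'')$ be the values of $t_{x_io}$ at $o=y$ (or $y_i$), $a_i$ and $b_i$. Write $d_i=d_{x_i}$ and $r_i=\beta_i+t_i$.

**Lemma A.2 (Normal form).** For $G_{n,1}$ and for $C_n$, there is a birational change of coordinates from $\theta$ to $(\xi,t)$, where $\xi$ has $O(n)$ entries and $t=(t_i,t_i',t_i'')_{i\in[n]}$. There are also a matrix $S(\xi,t,h)$ of integer polynomials, computable by $\mathrm{poly}(n)$ gates $+,-,\times$, and Laurent polynomials $\kappa_0,\dots,\kappa_n\in\mathbb Z[\xi^{\pm1}]$. With

$$
\eta_s=\kappa_0+\sum_{i=1}^ns_i\kappa_it_i\qquad\text{for }s\in\{\pm1\}^n,
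$$

they have the following properties.

i. $\Sigma(\theta)=S(\xi,t,\eta_{(1,\dots,1)})$, and $r_1$ is an entry of $\xi$.

ii. $S$ is affine in $h$ and is unchanged when any triple $(t_i,t_i',t_i'')$ is negated.

iii. When all $d_x$ are nonzero, $S$ determines $\xi$, $h$ and the products $t_it_i'$, $t_it_i''$, $t_i't_i''$.

iv. $\kappa_1,\dots,\kappa_n$ are Laurent monomials with coefficient $\pm1$. For some signed monomial $\mu$ of degree $O(n)$, all of $\mu\kappa_0,\dots,\mu\kappa_n$ are polynomials of degree $O(n)$.

*Proof.* Let $\xi$ initially list all $d_x$, all $r_{xo}$ with $x\leftrightarrow o$, and all $\sigma_{oo'}$ with $o=o'$ or $o\leftrightarrow o'$. By (3), these entries and the $t_{xo}$ with $x\to o$ form birational coordinates. Given $\xi$, the remaining entries of $\Sigma$ are equivalent to the values $h_{oo'}$ for distinct nonadjacent sinks. The three pairs of children of $x_i$ give $d_it_it_i'$, $d_it_it_i''$ and $d_it_i't_i''$.

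In $G_{n,1}$, the only other nonzero value is $h_{w_1y}=\sum_ik_it_i$, where $k_i=d_ir_{x_iw_1}$. Define $S$ by (3), with an indeterminate $h$ in place of $h_{w_1y}$. Take $\kappa_0=0$, $\kappa_i=k_i$ and $\mu=1$.

In $C_n$, the values $h_{y_iy_{i+2}}$ depend only on $\xi$. The only other nonzero values are

$$
h_i:=h_{y_iy_{i+1}}=k_it_i+f_i\nu_{i-1}+g_i\nu_i,\qquad i\in[n].
$$

Here $\nu_i=t_{z_iy_{i+1}}$, and the terms with $\nu_0$ and $\nu_n$ are absent. The coefficients $k_i=\omega_{x_iy_{i+1}}$, $f_i=\omega_{z_{i-1}y_{i+1}}$ and $g_i=\omega_{z_iy_i}$ are monomials in $\xi$. The first $n-1$ equations are triangular in $\nu_1,\dots,\nu_{n-1}$. We may thus replace these coordinates by $h_1,\dots,h_{n-1}$, which we append to $\xi$. Define $S$ by (3), with $h$ in place of $h_n$.

The signed monomials $\mu_i=(-1)^ig_1\cdots g_{i-1}f_{i+1}\cdots f_n$ satisfy $\mu_ig_i+\mu_{i+1}f_{i+1}=0$. Hence $\sum_i\mu_ih_i=\sum_i\mu_ik_it_i$. Take $\mu=\mu_n$, $\kappa_i=\mu_ik_i/\mu_n$ and $\kappa_0=-\sum_{i<n}\mu_ih_i/\mu_n$. In both cases, properties (i)–(iv) follow from these formulas and (3). ∎

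*Proof of Theorem 2.1.* Consider $G_{n,1}$ or $C_n$. Let $U$ be a nonempty Zariski open set on which the coordinate change is an isomorphism, all entries of $\xi$ and $t$ are nonzero, and the $2^n$ values $\eta_s$ are distinct.

Take two points of $U$ with the same covariance. By Lemma A.2(iii), they have the same $\xi$ and $h$. Since $t_i^2=(t_it_i')(t_it_i'')/(t_i't_i'')$, their $i$-th triples differ by a sign $s_i$. Equality of $h$ gives $\eta_s=\eta_{(1,\dots,1)}$, so all signs are positive and the two points coincide. Lemma A.1 now applies.

The covariance of $G_{n,m}$ contains that of $G_{n,1}$ as a principal submatrix, so the same formulas identify its coefficients. ∎

## B Proofs For Section 3

### B.1 Proof of Theorem 3.1

Divisions can be removed from an estimand by storing a numerator and a denominator at each gate. This uses at most four gates per original gate and yields polynomials $P,Q$ satisfying (2). If the circuit is a tree, induction shows that both degrees are at most its number of leaves.

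**Lemma B.1 (Estimands have many roots).** Let $P,Q$ satisfy (2) for $\beta_1$, and define

$$
F(\xi,t,h)=P(S(\xi,t,h))-(r_1-t_1)\,Q(S(\xi,t,h)).
$$

Then $F\ne0$, and $F(\xi,t,\eta_s)=0$ in $\mathbb Z[\xi^{\pm1},t]$ whenever $s_1=1$.

*Proof.* Write (2) in the coordinates of Lemma A.2, and multiply the $i$-th triple by $s_i$. By properties (i) and (ii),

$$
P(S(\xi,t,\eta_s))=(r_1-s_1t_1)\,Q(S(\xi,t,\eta_s)),\qquad Q(S(\xi,t,\eta_s))\ne0.
$$

Hence $F(\xi,t,\eta_s)=(1-s_1)\,t_1\,Q(S(\xi,t,\eta_s))$. This is zero for $s_1=1$ and nonzero for $s_1=-1$. ∎

*Proof of Theorem 3.1.* **Part (i).** As a polynomial in $h$ over $\mathbb Q(\xi,t)$, the nonzero polynomial $F$ has $2^{n-1}$ distinct roots. Since $S$ is affine in $h$, either $P$ or $Q$ has degree at least $2^{n-1}$. The bound for trees follows.

For the other parts, suppose there is an estimand of size $L_0$. Then $F$ has a division-free circuit of size at most $L=4L_0+\mathrm{poly}(n)$, where we take $L\ge n$. By induction on the gates, $\deg F\le2^L$, and the absolute values of the coefficients of $F$ sum to at most $2^{2^L}$.

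**Part (ii).** Suppose $L\le n^C$ for a constant $C$ and infinitely many $n$. For a prime $p$, let $\zeta(p)$ be the probability that $F$ vanishes at a uniformly random point over $\mathbb F_p$. Let $\mathcal P_k$ be the set of primes below $2^k$, and let $\bar\zeta_k$ be the average of $\zeta$ over $\mathcal P_k$.

*Small primes.* Put $k_0=\lfloor n/2\rfloor$, and let $n^2\le p<2^{k_0}$. All entries of $\xi$ are nonzero with probability $1-O(1/n)$. Condition on such a $\xi$, so that $\kappa_1,\dots,\kappa_n$ are nonzero in $\mathbb F_p$.

Consider the $2^{n-1}$ affine functions $h-\eta_s$ of $(h,t)$ with $s_1=1$. Their linear parts are distinct and have coefficient one on $h$, so any two are linearly independent. Their values are therefore uniform and pairwise independent. By Chebyshev's inequality, one of them vanishes with probability at least $1-p/2^{n-1}$, and then $F$ vanishes by Lemma B.1. Primes below $n^2$ form an $o(1)$ fraction of $\mathcal P_{k_0}$, so $\bar\zeta_{k_0}=1-o(1)$.

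*Large primes.* Fix a nonzero coefficient of $F$. At most $2^L$ primes divide it. For every other prime $p\ge2^{L+2}$, the Schwartz–Zippel lemma gives $\zeta(p)\le1/4$. The excluded primes form an $o(1)$ fraction of $\mathcal P_{3L}$, so $\bar\zeta_{3L}<1/2$.

*Factoring.* Let $k$ be the first index above $k_0$ with $\bar\zeta_k<1/2$. For large $n$, the prime number theorem gives $|\mathcal P_{k-1}|\ge|\mathcal P_k|/3$. Hence $\bar\zeta_k\ge1/6$.

Given $pp'$, evaluate $F$ modulo $pp'$ at a uniformly random point, and take the greatest common divisor of the result with $pp'$. If $p\ne p'$, the reductions of the point modulo $p$ and $p'$ are independent. We obtain a nontrivial factor when $F$ vanishes modulo exactly one prime. Averaged over $p,p'\in\mathcal P_k$, this has probability at least

$$
2\bar\zeta_k(1-\bar\zeta_k)-\frac1{|\mathcal P_k|}\ \ge\ \frac5{18}-o(1).
$$

Sampling the point from polynomially many random bits loses a further $o(1)$, and these bits can then be fixed by averaging. Since $k\ge n/2$, the resulting Boolean circuit has size $\mathrm{poly}(k)$. It succeeds with probability above $1/4$ for infinitely many $k$, contradicting Assumption 1.

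**Part (iii).** Multiply the leading coefficient of $F$ in $h$ by all the polynomials $\mu(\eta_s-\eta_{s'})$ with $s\ne s'$. The product is nonzero and has degree $2^{O(L)}$. It is therefore nonzero at some point $(\xi,t)$ whose coordinates are positive integers with $O(L)$ bits. These integers can be built with $O(nL)$ gates.

At this point, $X\mapsto F(\xi,t,X/\mu)$ is a nonzero polynomial with the $2^{n-1}$ distinct integer roots $\mu\eta_s$, $s_1=1$. Removing the division gives a nonzero constant multiple of it with a division-free circuit of size $O(nL)$. The $\tau$-conjecture yields $2^{n-1}\le(nL)^{O(1)}$, so $L_0=2^{\Omega(n)}$. ∎

### B.2 Proof of Theorem 3.2

Write $k_{ji}=\omega_{x_iw_j}=\sigma_{x_iw_j}$, $s_i=\operatorname{sign}(t_i)$ and $h_j=h_{w_jy}=\sum_ik_{ji}t_i$. Let $\mathcal E$ be the event that every $|t_i|$, $|t_i'|$ and $|t_i''|$ is at least $n^{-3}$. Each of these variables is at most $\rho$, and is below $n^{-3}$ with probability at most $20/n^2$. Thus $\Pr(\mathcal E)=1-O(1/n)$.

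*Proof of part (i).* By (3), the quantities $r_i$, $k_{ji}$, $h_j$ and

$$
t_i^2=\frac{h_{ya_i}h_{yb_i}}{d_i\,h_{a_ib_i}}
$$

are rational expressions of constant degree in the entries of $\Sigma$. These entries are $O(n)$. On $\mathcal E$, the denominators $d_i$ and $|h_{a_ib_i}|$ are at least $n^{-6}$.

Set $\delta=4^{-n/m}/(10n^4)$. With $\mathrm{poly}(n/\delta)=n^{O(1/c)}$ samples and probability $1-o(1)$, the sample covariance therefore gives estimates, all accurate to $\delta$, of $r_1$, of $|t_1|$ and of every residual

$$
R_j(u)=h_j-\sum_iu_ik_{ji}|t_i|,\qquad j\in[m],\ u\in\{\pm1\}^n.
$$

Let $\hat s$ minimize the largest absolute estimated residual. Since $R_j(s)=0$, we have $|R_j(\hat s)|\le2\delta$ for all $j$.

Fix $t$ in $\mathcal E$ and $u\ne s$. The variables $R_j(u)=\sum_i(s_i-u_i)|t_i|k_{ji}$ are independent across $j$. Each contains a uniform summand on an interval of length at least $4\rho n^{-3}$, so its density is at most $5n^4/2$. The probability that some $u\ne s$ has $|R_j(u)|\le2\delta$ for all $j$ is thus at most $2^n(10n^4\delta)^m=2^{-n}$.

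Hence $\hat s=s$ with probability $1-o(1)$. The plug-in estimate of $\beta_1=r_1-s_1|t_1|$ then has error at most $2\delta\le n^{-2}$. ∎

*Proof of part (ii).* Suppose an estimator runs in time $n^C$, where $C\ge1$, and succeeds with probability above $\frac12+2\sqrt c$ for infinitely many $n$. Choose a prime $q\in[n^C,2n^C]$ and let $\ell=\lfloor\sqrt n\rfloor$.

Let $B\in\mathbb Z_q^{m\times\ell}$ and $V\in\mathbb Z_q^{\ell\times n}$ be uniform, and let $E\in\mathbb Z^{m\times n}$ have independent LWE errors. By Assumption 2 and a hybrid argument over the columns, $BV+E\bmod q$ is indistinguishable from a uniform matrix. We condition each entry of $E$ on having absolute value at most $n$, which changes its law negligibly.

**1) The distinguisher.** Given $A\in\{0,\dots,q-1\}^{m\times n}$, draw $\theta$ from $\Pi$ conditioned on $\mathcal E$. Put $\alpha_{ji}=n^7k_{ji}|t_i|$, and replace each $k_{ji}$ by

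$$
k_{ji}\leftarrow\frac1{n^7|t_i|}\left(\lfloor\alpha_{ji}\rfloor+\frac{A_{ji}+U_{ji}}q\right), \tag{4}
$$

where the $U_{ji}$ are independent and uniform on $[0,1)$. Each entry moves by at most $n^{-4}$, so diagonal dominance still gives $\Omega\succeq I/2$. Since $\|\Lambda\|\le\sqrt{3n}$, we have $\|\Sigma^{-1}\|=O(n)$. Run the estimator on samples from the modified model, and accept if it succeeds. Simulating the continuous draws to polynomial precision changes the acceptance probability by $o(1)$.

**2) The uniform case.** If $A$ is uniform, (4) replaces the fractional part of $\alpha_{ji}$ by an independent uniform variable. Given $t$, the variable $\alpha_{ji}$ is uniform on an interval of length at least $n^3/5$. Its law changes only on the two unit cells at the ends, hence by at most $10/n^3$ in total variation. There are at most $n^2$ such entries. The acceptance probability is therefore at least $\frac12+2\sqrt c-o(1)$.

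**3) What the samples reveal in the LWE case.** Now let $A=BV+E\bmod q$. Let $W$ collect $B,V,E$, the diagonal of $\Omega$, the modified $k_{ji}$, and the triples $s_i(t_i,t_i',t_i'')$. The law of each triple is symmetric under negation, and (4) depends on it only through $|t_i|$. Hence $s$ is uniform and independent of $W$. Define $Z=(Z_1,\dots,Z_n)$ by

$$
Z_i=\Big(\beta_i+t_i,\ \ \lambda_{x_ia_i}+t_i',\ \ \lambda_{x_ib_i}+t_i'',\ \ (\omega_{w_ja_i}-k_{ji}t_i')_{j},\ \ (\omega_{w_jb_i}-k_{ji}t_i'')_{j}\Big).
$$

By (3), $\Sigma$ is a function of $(W,Z,h)$, where $h=(h_1,\dots,h_m)$ enters only the entries $\sigma_{w_jy}$. Let $\tilde\Sigma$ be the matrix obtained by replacing $h_j$ with

$$
\tilde h_j=\frac1{n^7q}\sum_i\big(q\lfloor\alpha_{ji}\rfloor+A_{ji}\big)s_i.
$$

We have $|h_j-\tilde h_j|\le n^{-6}/q$. The Kullback–Leibler divergence between the two Gaussian laws is thus $O(\|\Sigma^{-1}\|^2\|\Sigma-\tilde\Sigma\|_F^2)=O(n^{-9}q^{-2})$. The estimator reads at most $q$ samples. At a cost of $o(1)$, we may therefore assume that the samples have covariance $\tilde\Sigma$. They then depend on $s$ only through $(W,Z,\tilde h)$.

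**4) The information bound.** Given $W$, the pairs $(s_i,Z_i)$ are independent. Each $Z_i$ is a uniform point of a box, shifted by $s_i$ times a vector determined by $W$. Comparing the shifts with the side lengths shows that the two translates overlap in all but an $O(\rho+m\rho)=o(1)$ fraction of their volume. On the overlap, both signs are equally likely. Hence $I(s_1;Z\mid W)=o(1)$.

Next, fix $W$ and count the possible values of $\tilde h$. The vector $n^7q\tilde h$ has integer entries of absolute value at most $qn^6$. Modulo $q$, it equals $B(Vs)+Es$. There are at most $q^\ell$ values of $Vs\bmod q$ and at most $(2n^2+1)^m$ values of $Es$. Each residue vector has at most $(2n^6+1)^m$ lifts in the allowed range. It follows that

$$
I(s;\tilde h\mid W,Z)\le\ell\log q+m\log\big((2n^2+1)(2n^6+1)\big)\le(8c+o(1))\,n.
$$

The signs remain independent given $(W,Z)$, so the left side is at least $\sum_iI(s_i;\tilde h\mid W,Z)$. These $n$ terms are equal because the construction is exchangeable in $i$. We conclude that

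$$
I(s_1;\,W,Z,\tilde h)\le8c+o(1).
$$

By Pinsker's inequality, any randomized function of $(W,Z,\tilde h)$ predicts $s_1$ with probability at most $\frac12+\sqrt{4c\ln2}+o(1)$.

Finally, $|t_1|>n^{-2}$ with probability $1-O(1/n)$. In that case, success implies $s_1=\operatorname{sign}(r_1-\hat\beta)$, and $r_1$ is an entry of $Z$. The acceptance probability in the LWE case is therefore at most $\frac12+1.7\sqrt c$ for large $n$. This differs from the uniform case by a positive constant, contradicting Assumption 2. ∎

### B.3 Proof of Theorem 3.3

**Lemma B.2 (Encoding automorphisms).** From an undirected graph $\Gamma$ on $[n]$, one can construct in polynomial time a mixed graph with an edge $x\to y$ whose coefficient $\beta$ is rationally identifiable if and only if every automorphism of $\Gamma$ fixes vertex $1$.

*Proof.* **1) Construction.** Let $H=H_1\cup H_2\cup H_3$, where $H_c=[n]\times\{c\}$. Let $O=O_1\cup O_2\cup O_3\cup\{x,y\}$, where each $O_c$ has $2n+1$ nodes. Order $H$ arbitrarily. Draw a directed edge from each node of $H$ to every later node of $H$ and to every node of $O$. The only other directed edge is $x\to y$. The bidirected edges are:

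- $(i,1)\leftrightarrow(i,2)$ and $(i,1)\leftrightarrow(i,3)$ for every $i$;
- $(i,3)\leftrightarrow(j,3)$ for every edge $ij$ of $\Gamma$;
- all edges between $O_c$ and $H_c$, for $c=1,2,3$;
- $x\leftrightarrow y$, $x\leftrightarrow(i,1)$ for every $i$, and $y\leftrightarrow(i,1)$ for every $i\ne1$.

Write $\Phi=\Omega_{HH}^{-1}$ and $Y_c=\Omega_{O_cH_c}$, and let $\Omega_{cd}$ and $\Phi_{cd}$ denote the blocks indexed by $H_c\times H_d$. Define the row vectors $f=\Omega_{xH_1}$ and $g=\Omega_{yH_1}$, so that $g_1=0$.

The matrix $T=(I-\Lambda)^\top$ is block lower triangular, with $T_{OO}=I-\beta e_ye_x^\top$. From $\Omega=T\Sigma T^\top$ we get

$$
\Psi:=\Sigma/H=T_{OO}^{-1}\,(\Omega/H)\,T_{OO}^{-\top}.
$$

In particular, the block $\Psi_{O_cO_d}$ equals $-Y_c\Phi_{cd}Y_d^\top$, except on the diagonal when $c=d$. Moreover,

$$
\Psi_{xO_1}=-f\,\Phi_{11}Y_1^\top,\qquad \Psi_{yO_1}=-(g+\beta f)\,\Phi_{11}Y_1^\top. \tag{5}
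$$

**2) Every automorphism fixes vertex 1.** Let $U$ be the nonempty Zariski open set defined by the following conditions:

- all free parameters and all $n\times n$ minors of each $Y_c$ are nonzero;
- $\Omega_{HH}$ and each $\Phi_{cc}$ are invertible;
- the diagonal matrix $R=\Omega_{11}^{-1}\Omega_{12}\Omega_{22}^{-1}\Omega_{21}$ has distinct diagonal entries.

Let $\theta,\theta'\in U$ have the same covariance, and hence the same $\Psi$.

The matrix $M=Y_c\Phi_{cc}Y_c^\top$ has rank $n$. For $o\in O_c$, split $O_c\setminus\{o\}$ into two sets $J,K$ of size $n$. Then $M_{JK}$ is invertible and $M_{oo}=M_{oK}M_{JK}^{-1}M_{Jo}$. Thus the off-diagonal entries determine $M$, and $M=M'$.

Comparing column spaces gives $Y_c'=Y_cA_c$ for invertible matrices $A_c$. Put $A=\operatorname{diag}(A_1,A_2,A_3)$. Comparing all blocks then gives $\Phi=A\Phi'A^\top$, or equivalently $\Omega'_{HH}=A^\top\Omega_{HH}A$.

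It follows that $R'=A_1^{-1}RA_1$. Both $R$ and $R'$ are diagonal with distinct entries, so column $i$ of $A_1$ is a multiple of $e_{\pi(i)}$ for some permutation $\pi$. The matrix $A_3=\Omega_{13}^{-1}A_1^{-\top}\Omega_{13}'$ has the same support as $A_1$. The off-diagonal supports of $\Omega_{33}$ and of $\Omega_{33}'=A_3^\top\Omega_{33}A_3$ are both exactly $\Gamma$. Hence $\pi$ is an automorphism, and $A_1e_1=\gamma e_1$ for some $\gamma\ne0$.

By (5), $f'=fA_1$ and $g'+\beta'f'=(g+\beta f)A_1$. Taking first coordinates gives $\beta'\gamma f_1=\beta\gamma f_1$, so $\beta'=\beta$. By Lemma A.1, $\beta$ is rationally identifiable.

**3) Some automorphism $\pi$ has $\pi(1)=j\ne1$.** Suppose that (2) holds for $\beta$. Choose a real $\theta$ with $\Omega\succ0$, $Q(\Sigma(\theta))\ne0$ and $f_jg_j\ne0$. Set $\beta'=\beta+g_j/f_j$, and define

$$
\varepsilon'_{(i,c)}=\gamma_{i,c}\,\varepsilon_{(\pi(i),c)},\qquad \varepsilon_y'=\varepsilon_y+(\beta-\beta')\varepsilon_x,
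$$

with all other errors unchanged. Choose the scalars $\gamma_{i,c}>0$ so that $\operatorname{Cov}(\varepsilon_H')$ and $\Sigma_{HH}$ have the same diagonal factor $D$ in their $LDL^\top$ decompositions. This is possible because each scalar multiplies its own pivot by its square and leaves the other pivots unchanged.

The matrix $\Omega'=\operatorname{Cov}(\varepsilon')$ has the required zero pattern, because $\pi$ is an automorphism and $\operatorname{Cov}(\varepsilon_y',\varepsilon_{(1,1)}')=0$. Put $T_{OO}'=I-\beta'e_ye_x^\top$. The entries of $\varepsilon_H'$ and $\varepsilon_H$ have the same span, and $(T_{OO}')^{-1}\varepsilon_O'=T_{OO}^{-1}\varepsilon_O$. Hence $\Omega'/H=T_{OO}'\Psi(T_{OO}')^\top$.

We can therefore write

$$
\Sigma=L\operatorname{diag}(D,\Psi)L^\top,\qquad \Omega'=L'\operatorname{diag}\big(D,\ T_{OO}'\Psi(T_{OO}')^\top\big)(L')^\top,
$$

where $L$ and $L'$ are unit lower triangular with identity $OO$ block. The matrix $T'=L'\operatorname{diag}(I,T_{OO}')L^{-1}$ is unit lower triangular with $OO$ block $T_{OO}'$. Thus $T'=(I-\Lambda')^\top$ for a matrix $\Lambda'$ supported on the directed edges, and $T'\Sigma(T')^\top=\Omega'$.

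The parameters $(\Lambda',\Omega')$ have covariance $\Sigma$ and effect $\beta'\ne\beta$. This contradicts (2). ∎

*Proof of Theorem 3.3.* **Part (i).** Take graphs $\Gamma_1,\Gamma_2$ with the same number of vertices. To each, add an isolated vertex, and then an apex adjacent to all its vertices. Let $\Gamma$ be the disjoint union of the two results, with the first apex as vertex $1$. The apexes are the only vertices of maximum degree. Hence some automorphism moves vertex $1$ if and only if $\Gamma_1\cong\Gamma_2$. Lemma B.2 completes the reduction.

**Part (ii).** We use two published results.

- An existential formula over $\mathbb C$ with $a$ polynomials of degree at most $d\ge2$ in $N$ variables is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $(ad)^{N^{O(1)}}$ (Fitchas et al., 1990).
- Under GRH, deciding whether a system of integer polynomial equations has a complex solution is in AM (Koiran, 1996).

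Let $\mathcal S$ be the set of complex $\theta$ for which the following quadratic system in $(\Lambda',z)$ is solvable:

$$
\big[(I-\Lambda')^\top\Sigma(\theta)(I-\Lambda')\big]_{uv}=0\quad(u\ne v,\ u\not\leftrightarrow v),\qquad z(\lambda_e'-\lambda_e)=1. \tag{6}
$$

Here $\Lambda'$ is supported on the directed edges. Thus $\theta\in\mathcal S$ exactly when another parameter has the same covariance and a different value of $\lambda_e$.

Eliminate the quantifiers, and let $\Delta$ be the product of the nonzero polynomials that appear. For a graph on $n$ nodes, $\deg\Delta\le2^{\mathrm{poly}(n)}$. Membership in $\mathcal S$ is constant on $\{\Delta\ne0\}$. By Lemma A.1, this set lies in $\mathcal S$ exactly when $\lambda_e$ is not rationally identifiable.

By the Schwartz–Zippel lemma, a random integer vector $\theta$ with polynomially many bits satisfies $\Delta(\theta)\ne0$ with probability at least $0.99$. For such a vector, (6) can be written down in polynomial time. The verifier draws $\theta$ and runs Koiran's protocol on (6). This places non-identifiability in AM, and hence rational identifiability in coAM. ∎
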